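# GAPS IN THE NUMBER OF EXTREME POINTS OF PARI-MUTUEL MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The credal set of a pari-mutuel model on $n$ points has at most $M_n=\lceil n/2\rceil\binom{n}{\lceil n/2\rceil}$ extreme points. We ask which smaller numbers occur when the initial probability is strictly positive. For every $n\ge2$, we realise all integers between $3\sqrt2\,n^{3/2}$ and $M_n$, except for fewer than $n/4$ odd values next to $M_n$ when $n$ is even, which are impossible. The constant $3\sqrt2$ is optimal, and the number of missing values is asymptotic to $\frac19(101\sqrt2-10\sqrt{10}-90)\,n^{3/2}$. We also give an explicit criterion that decides all but a bounded number of integers. As a consequence, the sequence of vertex numbers of hyperplane sections of the $n$-cube has $\Theta(n^{3/2})$ gaps.

**Keywords:** Pari-mutuel model, credal sets, extreme points, probability intervals, sections of the cube.

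## 1. Introduction

A *pari-mutuel model* (PMM) turns a probability $P_0$ into the upper probability $\min\{(1+\delta)P_0,1\}$, where $\delta>0$ is a loading [8, 11]. The cost of working with the associated credal set often depends on how many extreme points it has. Montes, Miranda and Destercke [6, Props. 1 and 2] proved that on $n$ points the maximum is
$$M_n=\lceil n/2\rceil\binom{n}{\lceil n/2\rceil}.$$
Since this bound is attained, a stronger statement depending only on $n$ would have to exclude smaller values. Our aim is to find out how many can be excluded. As in [6], $P_0$ is strictly positive throughout. We write $V_n$ for the set of numbers of extreme points of PMMs on $n$ points.

The same maximum was obtained by Tessem [10] for probability intervals (see also [9]) and by O'Neil [7] for hyperplane sections of the cube. The closest earlier work is that of De Loera, Lopez-Campos and Torres [3], who asked which vertex numbers the sections of a polytope can have. For the $n$-cube, they computed the answer when $n\le7$, found the gaps up to $4n-10$, and proved that $M_n-1$ is a gap for even $n>4$. Brandenburg and Meroni [2] classified the combinatorial types of slices for $n\le 6$. For general $n$, these results leave open nearly the whole range, whose length is of order $\sqrt n\,2^n$.

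After the preliminaries in Section 2, we address the following points.

- In Sections 3 and 4 we show that an integer $N$ with $3\sqrt2\,n^{3/2}\le N\le M_n$ lies outside $V_n$ exactly when $n$ is even, $N$ is odd and $N>M_n-n/2+1$ (Theorem 1). We also describe the smaller elements of $V_n$ explicitly, up to a number of values bounded independently of $n$ (Theorem 2).
- In Section 5 we prove the matching lower bound. Leaving aside the values next to $M_n$, the last gap is $(3\sqrt2+o(1))n^{3/2}$. The total number of gaps is $(\kappa+o(1))n^{3/2}$, where $\kappa=2.35697\ldots$ (Theorem 3).
- In Section 6 we restrict attention to models in which no event has probability $1/(1+\delta)$. Apart from a parity condition, their last gap has the larger order $n^2/\log n$ (Theorem 4). We then transfer the results on $V_n$ to probability intervals and to the cube.

Section 7 collects some final comments.

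## 2. Preliminary concepts

### 2.1. Pari-mutuel models and weight systems

Let $|\mathcal X|=n\ge2$. By [6, Cor. 1], the credal set of the PMM $(P_0,\delta)$ is
$$\mathcal M(P_0,\delta)=\{P\text{ probability}: P(\{x\})\le(1+\delta)P_0(\{x\})\ \ \forall x\in\mathcal X\}.$$

A *weight system* $(u,t)$ consists of weights $u(x)>0$ on a finite set $\mathcal X$ and a threshold $t>0$. We put $u(A)=\sum_{x\in A}u(x)$, and call the system *proper* if $t<u(\mathcal X)$. A proper system defines the PMM
$$P_0=u/u(\mathcal X),\qquad \delta=u(\mathcal X)/t-1,$$
and every PMM arises in this way. The substitution $z_x=tP(\{x\})/u(x)$ maps its credal set affinely onto
$$\Big\{z\in[0,1]^{\mathcal X}:\sum_x u(x)z_x=t\Big\}.\tag{1}$$

### 2.2. Counting extreme points

Define
$$\mathcal D=\{A:u(A)<t\},\qquad \mathcal Z=\{A:u(A)=t\}.$$
We call the members of $\mathcal Z$ *ties*. They are the events with $P_0(A)=1/(1+\delta)$. For a family $\mathcal A$ of events, let $b(\mathcal A)=\sum_{A\in\mathcal A}(n-2|A|)$. A telescoping sum gives $b(\{A:|A|<s\})=s\binom ns$.

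**Lemma 1.** *The number $N$ of extreme points of a proper system satisfies*
$$N=b(\mathcal D)-\sum_{A\in\mathcal Z}(|A|-1)=b(\mathcal D\cup\mathcal Z)-\sum_{A\in\mathcal Z}(n-|A|-1).\tag{2}$$

*Proof.* The vertices of (1) correspond to the ties and to the edges of the cube whose endpoints lie strictly on opposite sides of the hyperplane. As $\mathcal D$ is closed under subsets, it spans $\sum_{A\in\mathcal D}|A|$ edges, so $b(\mathcal D)$ edges leave it. Exactly $|A|$ of them end at a given tie $A$, and together they produce one vertex. This gives the first expression. The second equals it by the definition of $b$. □

From now on, intervals of values of $N$ are understood to consist of integers.

## 3. Models with many extreme points

### 3.1. A parity obstruction

Our first result extends [3, Thm. 1.5], which excludes $M_n-1$.

**Proposition 1.** *If $n$ is even and $N\in V_n$ is odd, then $N\le M_n-n/2+1$.*

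*Proof.* Since $b(\mathcal D)$ is even, there is at least one tie. Both $b(\mathcal D)$ and $b(\mathcal D\cup\mathcal Z)$ belong to $V_n$, as we see by moving $t$ slightly down or up. They are therefore at most $M_n$. Averaging the two expressions in Eq. (2) gives $N\le M_n-|\mathcal Z|(n/2-1)$. □

### 3.2. Constructions from almost uniform weights

On a set $\mathcal Y=\{y_1,\dots,y_v\}$, consider the *standard weights* $u(y_i)=1+2^{-i}$. Different subsets have different weights, and the weight of an $s$-element subset, $s\ge1$, lies strictly between $s$ and $s+1$.

Given $i\ge0$ and $\varepsilon\in\{0,1\}$ with $i+\varepsilon\le\binom vs$, we can therefore choose a real number $\tau(s,i,\varepsilon)\in(s,s+1)$ such that exactly $i$ of the $s$-element subsets weigh less than it and exactly $\varepsilon$ weigh the same.

**Lemma 2.** *For $n\ge6$, $V_n$ contains $[\,n(n-1),\ n(n-1)+(n-4)(3n-10)\,]$.*

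*Proof.* Write an element of this interval as
$$N=n(n-1)+h(n-4)-2w-\varepsilon,$$
with $0\le h\le3n-10$, $\varepsilon\in\{0,1\}$ and $0\le2w+\varepsilon\le n-5$. Give standard weights to $n-w$ points and weight $3$ to the rest, and take $t=\tau(2,h+w,\varepsilon)$. This is possible because
$$\binom{n-w}{2}-(h+w+\varepsilon)\ge\frac{(n+5)(n+3)}8-\frac{7n-24}2=\frac{n^2-20n+111}{8}>0.$$
By Eq. (2), the number of extreme points is $n+(n-w)(n-2)+(h+w)(n-4)-\varepsilon=N$. □

For larger values, we give standard weights to a set $\mathcal Y$ of $n-1$ points, choose two thresholds $0<t'<t$ with $t'<u(\mathcal Y)$, and give the remaining point $x_0$ weight $t-t'$. The system $(u,t)$ is proper. For $A\subseteq\mathcal Y$, comparing $u(A\cup\{x_0\})$ with $t$ amounts to comparing $u(A)$ with $t'$. This is the description of a section as a slab of a smaller cube; see [1, Rem. 3.8].

For $2\le s\le n/2$, put $d=n-2s$ and
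$$U_s=s\binom ns+d\binom{n-1}{s-1},\qquad W_s=s\binom ns+d\binom{n-1}{s}.$$
These are the values of $b$ on the family of all sets with fewer than $s$ elements, enlarged by the $s$-element sets that contain $x_0$ (for $U_s$) or avoid it (for $W_s$). We have
$$W_s-U_s=\frac{d^2}{n}\binom ns,\tag{3}$$
and, when $d\ge2$,
$$U_{s+1}=U_s+(2d-2)\binom{n-1}s,\qquad W_{s+1}=W_s+d\binom{n-1}{s-1}+(d-2)\binom{n-1}{s+1}.\tag{4}$$

For $d\ge2$ we use two choices of thresholds:

- **(A)** $t=\tau(s,i,\varepsilon)$ and $t'=\tau(s,j,\eta)$, with $j<i$. Here we put $B=U_s$.
- **(B)** $t=\tau(s+1,j,\eta)$ and $t'=\tau(s-1,i,\varepsilon)$. Here we put $B=W_s$.

In both cases, Eq. (2) yields
$$N=B+di+(d-2)j-\varepsilon(s-1)-\eta s.\tag{5}$$
The next lemma applies to this formula the classical argument for sums of two coin values.

**Lemma 3.** *If $s\ge2$ and $d=n-2s\ge3$, then $V_n$ contains*
$$I_s=[\,U_s+d(2d-1),\ U_{s+1}-d(2d-3)-s\,],$$
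$$I'_s=[\,W_s+d(d-2),\ W_{s+1}-d^2+2-s\,].$$
*These values are realised without ties, unless $n$ is even and the value is odd.*

*Proof.* The form $L(i,j)=di+(d-2)j$ is constant on the segment $S$ joining $(0,d)$ and $(d-2,0)$. Suppose that $R$ is a convex region whose integer points may be used in Eq. (5) with any $\varepsilon,\eta$, and that $R$ contains translates of $S$ on which $L$ equals $L_1$ and $L_2$. We claim that every $N\in[B+L_1,B+L_2-s]$ is realised.

If $n$ is even and $N$ is odd, let $\sigma$ be the odd member of $\{s-1,s\}$. Otherwise let $\sigma=0$. Since $B$ is even when $n$ is, $N-B+\sigma$ is a multiple of $\gcd(d,d-2)$. Hence the line $L=N-B+\sigma$ contains a progression of integer points with step $(d-2,-d)$. By convexity, it also contains a translate of $S$ lying in $R$, and this translate meets the progression. Choosing $\varepsilon,\eta$ with $\varepsilon(s-1)+\eta s=\sigma$ proves the claim.

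For (A), let $p=\binom{n-1}s$, so that $p\ge\binom{n-1}2\ge2(n-4)\ge2d$. Take $R=\{0\le j\le i-1\le p-2\}$. It contains the segment from $(d+1,d)$ to $(2d-1,0)$ and its translate by $(p-2d,p-2d)$. With Eq. (4), this gives $I_s$.

For (B), let $p=\binom{n-1}{s-1}$ and $q=\binom{n-1}{s+1}$. Both are at least $n-1>d$. The rectangle $R=\{0\le i\le p-1,\ 0\le j\le q-1\}$ contains $S$ and its translate by $(p-d+1,q-d-1)$. This gives $I_s'$. □

**Proposition 2.** *For $n\ge2$, every integer in $[n(n-1),M_n]$ that is not excluded by Proposition 1 belongs to $V_n$.*

*Proof.* For $n\le4$ we have $n(n-1)=M_n$, so assume $n\ge5$. We first cover a final interval.

If $n=2s+1$, use standard weights on all the points and the threshold $\tau(s,i,0)$. Then $N=s\binom ns+i$, which covers $[s\binom ns,M_n]$. This settles $n=5$.

If $n=2s+2$, use (A) with $j=0$ and $1\le i\le\binom{n-1}s-\varepsilon$. Here $d=2$ and $U_s+2\binom{n-1}s=M_n$. Taking $\varepsilon=\eta=0$ gives all even numbers in $[U_s+2,M_n]$. Taking $(\varepsilon,\eta)=(0,1)$ for odd $s$, and $(1,0)$ for even $s$, gives all odd numbers in $[U_s+2,M_n-s]$. Together with Lemma 2, this settles $n=6$.

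For $n\ge7$, list the interval of Lemma 2, then $I_2,I_2',I_3,I_3',\dots$ for as long as $d\ge3$, and then the final interval. It suffices to check that each starts no later than its predecessor ends.

- $I_2$ starts exactly where the interval of Lemma 2 ends.
- From $I_s$ to $I_s'$ we need $U_{s+1}-W_s\ge3d^2-5d+s$. Indeed,
$$U_{s+1}-W_s=(d-2)\binom{n-1}s+d\binom{n-1}{s-1}\ge2d(d-2)+d(n-1)=3d^2-5d+2sd.$$
- From $I'_{s-1}$ to $I_s$, with $s\ge3$ and $d=n-2s\ge3$, we need $W_s-U_s\ge3d^2+3d+s+1$. Now $n\ge9$, so $\binom ns\ge\binom n3\ge n^2$. Eq. (3) gives $W_s-U_s\ge nd^2\ge(2s+3)d^2$, which is enough.
- If $n=2s+1$, then $I'_{s-1}$ ends at $s\binom ns+\binom{2s}s-s-6\ge s\binom ns$.
- If $n=2s+2$, then $I'_{s-1}$ ends at $W_s-s-13$. This is at least $U_s+2$, because $W_s-U_s\ge\frac4n\binom n3\ge4(n-1)\ge s+15$. □

**Example 1.** For $n=8$, all integers from $56$ to $M_8=280$ occur except $279$. To obtain $277$, take seven standard weights, an eighth weight $113/128$, and $t=63/16$. Then $\mathcal D$ consists of all sets with at most three elements, and the only tie is $\{x_0,y_5,y_6,y_7\}$. ♦

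## 4. Models with few extreme points

### 4.1. Size and excess

Define the *size* and the *excess* of a weight system by
$$m=|\mathcal D|,\qquad e=2\sum_{\emptyset\ne A\in\mathcal D}(|A|-1)+\sum_{A\in\mathcal Z}(|A|-1).$$
Then Eq. (2) reads
$$N=(n-2)m+2-e.\tag{6}$$
The values $n$, $2n-2$, $3n-5$ and $3n-4$ found in [3, Thm. 1.4] correspond to $m\le3$.

Let $\mathcal E_m$ be the set of excesses of all systems of size $m$, proper or not, on any finite set.

**Lemma 4.**

(a) *If $n\ge3$, $m\le n+1$ and $e\in\mathcal E_m$, then $(n-2)m+2-e\in V_n$.*

(b) *If $n\ge7$ and a proper system $(u,t)$ has fewer than $\binom n2$ extreme points, then either it or $(u,u(\mathcal X)-t)$ has size at most $n$. These two systems have the same numbers of extreme points and of ties.*

*Proof.* (a) Points of weight at least $t$ affect neither size nor excess, and there are at most $m-1$ other points. We may thus realise $(m,e)$ on exactly $n$ points. The system is proper, since otherwise $m\ge2^n-1>n+1$.

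(b) The reflection $z\mapsto1-z$ exchanges the two sections, and the two sizes add up to at most $2^n$. So we may assume $m\le2^{n-1}$.

Let $\partial\mathcal A$ denote the sets outside $\mathcal A$ that differ from a member of $\mathcal A$ in one point. The proof of Lemma 1 shows that $N\ge|\partial\mathcal D|$. By Harper's vertex-isoperimetric theorem [5], $|\partial\mathcal D|\ge|\partial\mathcal B|$ for some family $\mathcal B$ of $m$ sets, made up of all sets with at most $h$ elements and a proportion $0\le\theta<1$ of those with $h+1$ elements. By double counting, at least a proportion $\theta$ of the $(h+2)$-element sets lie in $\partial\mathcal B$.

If $m\ge n+1$, then $1\le h\le(n-1)/2$, so $h+2\le n-2$ and
$$N\ge(1-\theta)\binom n{h+1}+\theta\binom n{h+2}\ge\binom n2,$$
a contradiction. □

### 4.2. The possible excesses

To study $\mathcal E_m$, we scale so that $t=1$ and delete the points of weight at least $1$. A point is *light*, *medium* or *heavy* according as its weight is below, equal to or above $1/2$. Let $a$ and $c$ be the numbers of light and medium points.

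The pairs of medium points are ties, and add $\binom c2$ to the excess. Every other member of $\mathcal D\cup\mathcal Z$ has at most one non-light point. Hence $(m,e)$ is the sum of $(0,\binom c2)$, of a term from the sets of light points, and of one *contribution*
$$\Big(\big|\{S:u(S)<1-u(x)\}\big|,\ \ 2\sum_{u(S)<1-u(x)}|S|+\sum_{u(S)=1-u(x)}|S|\Big)$$
for each non-light point $x$, where $S$ ranges over the sets of light points.

For $k\ge2$, define the (possibly empty) integer interval
$$J_k(m)=\Big[\binom k2-1,\ \binom k2+m-2k+1\Big],$$
and let $J(m)=\bigcup_{k\ge2}J_k(m)$.

**Lemma 5.** *The excesses of systems of size $m$ with $a=0$ are the numbers $\binom k2$, $0\le k\le m-1$. Those with $a=1$ form the set $J(m)$. Moreover, $J(m)$ contains every integer $e$ with*
$$0\le e<g(m):=\frac{m^2+5m-14}{18}.$$

*Proof.* If $a=0$, every point contributes $(1,0)$, which gives the first statement.

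If $a=1$, the sets of light points give $(2,0)$ and each medium point contributes $(2,2)$. A heavy point contributes $(1,0)$, $(1,1)$ or $(2,2)$, and each option can be chosen freely. The possible pairs are therefore
$$m=2+2c+r,\qquad e=\binom c2+2c+j,\qquad 0\le j\le r.$$
Putting $k=c+2$ gives $J_k(m)$.

Finally, when $3k\le m+3$, the interval $J_k(m)$ extends at least to $\binom{k+1}2-2$. With $K=\lfloor m/3\rfloor+2\ge(m+4)/3$, the set $J(m)$ thus contains all $e$ with $0\le e<\binom K2-1$, and $\binom K2-1\ge g(m)$. □

We can now complete the construction.

**Theorem 1.** *Let $n\ge2$, and let $N$ be an integer with*
$$\min\{3\sqrt2\,n^{3/2},\ n(n-1)\}\le N\le M_n.$$
*Then $N\notin V_n$ if and only if $n$ is even, $N$ is odd and $N>M_n-n/2+1$.*

*Proof.* By Propositions 1 and 2, it remains to realise $N$ when $3\sqrt2\,n^{3/2}\le N\le n(n-1)$. Write $N$ as in Eq. (6) with $0\le e<n-2$. Then $m\le n+1$ and $m\ge N/n\ge\sqrt{18n}$. Hence $e<m^2/18\le g(m)$, and Lemmas 5 and 4(a) apply. □

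Next we show that, for large $m$, allowing more light points adds at most two new excesses.

**Proposition 3.** *For $m\ge648$, the set $\mathcal E_m$ consists exactly of:*

- **(E1)** *the elements of $J(m)$;*
- **(E2)** *the numbers $\binom k2$ with $0\le k\le m-1$;*
- **(E3)** *the numbers $\binom k2-z$, where $k$ is an integer, $m=3k-w$ and $(z,w)\in\{(2,7),(3,8),(3,9),(5,10)\}$.*

*Proof.* We start with a bound that holds for every size. Let $\ell(A)$ be the number of light points of $A$. Apart from the pairs of medium points, all members of $\mathcal D\cup\mathcal Z$ satisfy $|A|-1\le\ell(A)$. Furthermore, $2\sum_{A\in\mathcal D}\ell(A)+\sum_{A\in\mathcal Z}\ell(A)$ counts the pairs $(C,y)$ with $C\in\mathcal D$, $y$ light and $C\triangle\{y\}\in\mathcal D\cup\mathcal Z$. Therefore
$$e\le\binom c2+am.\tag{7}$$
By Lemma 5, we need only consider $a\ge2$. Note that $g(m)>m^2/18+m/4$ for $m\ge648$.

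*Case 1: $a\ge3$.* Counting sets with at most two elements gives $m\ge1+a+\binom a2+(a+1)c$. Thus $a\le\sqrt{2m}$, and Eq. (7) yields
$$e\le\frac{m^2}{2(a+1)^2}+am.$$
The right-hand side is convex in $a$. At $a=3$ it equals $m^2/32+3m\le m^2/18$. At $a=\sqrt{2m}$ it is at most $m/4+m\sqrt{2m}\le m/4+m^2/18$, because $m\ge648$. So $e<g(m)$, and $e$ is of type (E1).

*Case 2: $a=2$, and the light weights satisfy $u_1+u_2<1/2$.* Then $m\ge4c$, so $e\le m^2/32+2m<g(m)$.

*Case 3: $a=2$ and $u_1+u_2\ge1/2$.* Let $\eta=1$ if equality holds, and $\eta=0$ otherwise. The sets of light points give $(4,2)$, and each medium point contributes $(3,4+2\eta)$. The possible contributions of a heavy point are
$$\begin{array}{ll}(1,0),\ (1,1),\ (2,2),\ (2,3),\ (3,4)&\text{if }u_1\ne u_2,\\ (1,0),\ (1,2),\ (3,4)&\text{if }u_1=u_2.\end{array}$$
Their total $(r,j)$ therefore satisfies
$$j\le3r/2,\qquad\text{or else}\qquad j\text{ is even and }j\le2r.\tag{8}$$
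Conversely, every even $j$ with $0\le j\le2r$ is possible, for any $c$ and either $\eta$, by taking $u_1=u_2\in\{1/3,1/4\}$. We have
$$m=3c+4+r,\qquad e=\binom c2+(4+2\eta)c+2+j.$$

If $r\ge16$, then Eq. (7) gives $e\le(m-20)^2/18+2m\le m^2/18<g(m)$.

Assume then that $r\le15$, and put $k=c+4+2\eta$. We obtain $e=\binom k2-z$ and $m=3k-w$, where
$$(z,w)=(4-j,\ 8-r)\ \text{ if }\eta=0,\qquad (z,w)=(13-j,\ 14-r)\ \text{ if }\eta=1.$$
In this notation,
$$J_{k-1}(m)=\Big[\binom k2-k,\ \binom k2-w+4\Big],\qquad J_k(m)=\Big[\binom k2-1,\ \binom k2+k-w+1\Big].$$
Since $k>200$ and $|z|,|w|\le26$, the excess lies in one of these two intervals unless $2\le z\le w-5$.

For $\eta=0$ this condition reads $r+1\le j\le2$, and Eq. (8) leaves only $(r,j)=(1,2)$. For $\eta=1$ it reads $r+4\le j\le11$, and Eq. (8) leaves only $(4,8)$, $(5,10)$ and $(6,10)$. All four are realisable, since $j$ is even and at most $2r$. They give exactly (E3). □

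Lemma 4, Eq. (6) and Proposition 3 together yield the following characterisation.

**Theorem 2.** *Let $n\ge7$ and $N<\binom n2$. Then $N\in V_n$ if and only if*
$$(n-2)m+2-N\in\mathcal E_m\quad\text{for some }1\le m\le n.$$
*For $m\ge648$, the set $\mathcal E_m$ is given by (E1)–(E3).*

We do not list $\mathcal E_m$ for $m<648$. These sets do not depend on $n$, and by Eq. (7) their elements are smaller than $m^2$. They therefore affect only a bounded number of integers, all below $648n$. For $n\ge74$ we have $\binom n2\ge3\sqrt2\,n^{3/2}$, so Theorems 1 and 2 decide every other integer explicitly.

## 5. Number and position of the gaps

We now show that the threshold in Theorem 1 is asymptotically optimal. Define
$$\phi(y)=\min\{1,\max\{0,3-y\}\},\qquad F(x)=\int_0^1\phi\Big(\frac{x}{\sqrt{2\rho}}\Big)\,\phi\Big(\frac{x}{\sqrt{2\rho+2}}\Big)\,d\rho.$$
The value $F(x)$ turns out to be the density of the gaps near $xn^{3/2}$. Note that $F(x)>0$ for $0\le x<3\sqrt2$, and $F(x)=0$ for $x\ge3\sqrt2$.

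**Proposition 4.** *For fixed $\xi>0$ and $n\to\infty$, the number of positive integers $N\le\xi n^{3/2}$ outside $V_n$ is*
$$\Big(\int_0^\xi F(x)\,dx+o(1)\Big)n^{3/2}.$$
*Asymptotically, half of them are odd.*

*Proof.* Put $\nu=n-2$ and write $N=\nu m+2-r$ with $0\le r<\nu$. Let $x=m/\sqrt\nu$ and $\rho=r/\nu$. Fix a small $\lambda>0$. At the cost of an error $O_\xi(\lambda n^{3/2}+n)$, we may count instead over the pairs $(m,r)$ with $\lambda\le x\le\xi$ and $\lambda\le\rho<1$. In particular, $m\ge648$ for large $n$.

*Step 1: reduction to (E1).* By Theorem 2, $N\in V_n$ if and only if $e_i:=r+i\nu$ belongs to $\mathcal E_{m+i}$ for some $0\le i\le n-m$. Proposition 3 then gives $e_i\le(m+i)^2/2$. It follows that $N\ge(m+i)(\nu-n/2)$, whence $m+i=O(\sqrt n)$, and in turn $i\le e_i/\nu=O(1)$. The values (E2) and (E3) thus account for only $O(n)$ integers $N$ in total, and we may disregard them.

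*Step 2: two fractional parts.* Let $\psi(e)=\frac12+\sqrt{2e+9/4}$, so that $\psi(e)(\psi(e)-1)/2=e+1$. Write $\psi(e_i)=k+\theta_i$, with $k$ an integer and $0\le\theta_i<1$. Then $k$ is the largest index for which $J_k$ starts at or before $e_i$. The right endpoint of $J_k$ is nondecreasing in $k$, so
$$e_i\in J(m+i)\iff e_i+1-\binom k2\le m+i-2k+2.$$
The left-hand side of this inequality is $\theta_ik+O(1)$, and $k=\sqrt{2\nu(\rho+i)}+O(1)$. The condition therefore takes the form
$$\theta_i\le\frac{x}{\sqrt{2(\rho+i)}}-2+o(1),\tag{9}$$
with a uniform error.

If (9) fails for $i=0$, then $x\le3\sqrt{2\rho}+o(1)$. It then fails for every $i\ge2$ as well, because $3\sqrt{\rho/(\rho+2)}\le\sqrt3<2$. So we must count the pairs for which (9) fails for both $i=0$ and $i=1$.

*Step 3: equidistribution.* We claim that, as $r$ varies, $(\rho,\theta_0,\theta_1)$ becomes uniformly distributed. By Weyl's criterion it suffices to show that, for $0<\rho_1<\rho_2\le1$ and integers $(h_0,h_1)\ne(0,0)$,
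$$\frac1\nu\sum_{\rho_1\nu\le r<\rho_2\nu}\exp\big(2\pi\mathrm i\,[h_0\psi(r)+h_1\psi(r+\nu)]\big)\longrightarrow0.$$
Let $f(\rho)=h_0\sqrt\rho+h_1\sqrt{\rho+1}$. The bracket equals $(h_0+h_1)/2+\sqrt{2\nu}f(\rho)+O(\nu^{-1/2})$, and it varies by $O(\nu^{-1/2})$ between consecutive values of $r$. Up to a sign and an error $o(1)$, the expression is therefore
$$\int_{\rho_1}^{\rho_2}\exp\big(2\pi\mathrm i\sqrt{2\nu}\,f(\rho)\big)\,d\rho.$$
The derivative $f'$ has at most one zero. Outside an arbitrarily short interval around it, integration by parts shows that the integral tends to $0$. This proves the claim. The same argument works when $r$ is restricted to either parity.

The triple $(\rho,\theta_0,\theta_1)$ does not depend on $m$, so $(x,\rho,\theta_0,\theta_1)$ also becomes uniformly distributed. A uniform $\theta$ exceeds $y-2$ with probability $\phi(y)$, and the limiting equalities in (9) define a null set. Integrating and letting $\lambda\to0$ gives the stated count. For each $m$, the odd values of $N$ correspond to one parity of $r$, which gives the last assertion. □

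**Theorem 3.** *As $n\to\infty$:*

(a) *the largest integer below $M_n-n$ that is not in $V_n$ is $(3\sqrt2+o(1))\,n^{3/2}$;*

(b) *the number of integers in $[1,M_n]$ that are not in $V_n$ is $(\kappa+o(1))\,n^{3/2}$, where*
$$\kappa=\frac{101\sqrt2-10\sqrt{10}-90}{9}=2.35697\ldots$$

*Proof.* Part (a) follows from Theorem 1, Proposition 4 and the positivity of $F$ below $3\sqrt2$. The same results give (b) with $\kappa=\int_0^\infty F$, which we now compute.

Put $\alpha=\sqrt{2\rho}$ and $\beta=\sqrt{2\rho+2}$. We have $\int_0^\infty\phi(x/\alpha)\,dx=5\alpha/2$, whose integral over $\rho$ is $5\sqrt2/3$. The factor $\phi(x/\beta)$ matters only when $3\alpha>2\beta$, that is, when $\rho>4/5$. It then lowers the inner integral by
$$\int_{2\beta}^{3\alpha}\Big(3-\frac x\alpha\Big)\Big(\frac x\beta-2\Big)dx=\frac{(3\alpha-2\beta)^3}{6\alpha\beta}.$$
As a function of $\rho$, this has the primitive $\frac16\big(21\beta^3-54\beta-\frac{62}3\alpha^3-16\alpha\big)$. Evaluating it between $4/5$ and $1$, we get
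$$\kappa=\frac{5\sqrt2}3-\frac16\Big(60-\frac{172\sqrt2}3+\frac{20\sqrt{10}}3\Big),$$
which is the stated value. □

## 6. Connection with other families of models

### 6.1. Models without ties

When no event has probability $1/(1+\delta)$, the bound in [6, Prop. 3] gives the exact number of extreme points [6, Prop. 4]. Let $V_n^\circ$ be the set of numbers obtained from such models. By Eq. (2), they are all even when $n$ is even. Accordingly, we call $N\in[1,M_n]$ *admissible* if $n$ is odd or $N$ is even.

**Theorem 4.** *Let $\gamma=1$ for even $n$ and $\gamma=2$ for odd $n$. As $n\to\infty$, the largest admissible integer outside $V_n^\circ$ is $(\gamma+o(1))\,n^2/\log_2n$.*

*Proof.* Fix $0<\lambda<1$ and let $n$ be large.

*A missing value.* Let $m_0=\lfloor(\gamma-\lambda)n/\log_2n\rfloor$, and suppose that the admissible number $N=(n-2)m_0+4$ lies in $V_n^\circ$. By Lemma 4(b), it is realised without ties with some size $m=m_0+i\le n$. Its excess $e=i(n-2)-2$ is even and nonnegative, so $i\ge\gamma$.

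By the edge-isoperimetric inequality [4], $m$ vertices of a cube span at most $\frac12m\log_2m$ edges. Hence
$$i(n-2)-2=e\le2\sum_{A\in\mathcal D}|A|\le m\log_2n\le(\gamma-\lambda)n+i\log_2n.$$
This is impossible for $i\ge\gamma$ and large $n$.

*All larger values.* Admissible numbers $N\ge4n^2$ lie beyond the interval of Lemma 2, and the proof of Proposition 2 realises them without ties. Consider then an admissible $N$ with $(\gamma+\lambda)n^2/\log_2n\le N\le4n^2$.

For $k\ge4$, let $l=\lceil\log_2k\rceil$. Take the threshold $k-1/2$, points of weights $1,2,\dots,2^{l-1}$, then $p$ points of weight $k-2$ and $q$ points of weight $k-1$. Give weight $k$ to all remaining points. If $l+p+q<n$, this is a proper system without ties, and
$$m=k+2p+q,\qquad e=E(k)+2p,\qquad E(k):=2\sum_{j=1}^{k-1}(s_2(j)-1),$$
where $s_2(j)$ is the sum of the binary digits of $j$. Counting one digit at a time gives $E(k)=k\log_2k+O(k)$.

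Given a target $(m,e)$ with $e\ge2$ even, let $k$ be the largest integer with $E(k)\le e$. Put $p=(e-E(k))/2=O(\log k)$ and $q=m-k-2p$. The construction realises the target provided that
$$k=O(n)\qquad\text{and}\qquad\frac{\lambda n}{2\log_2n}\le m-k\le\frac n2.\tag{10}$$

Since $N$ is admissible, we can write it as in Eq. (6) with $e$ even and $2\le e\le\gamma(n-2)$. Then $k\le(\gamma+o(1))n/\log_2n$, while $N/n\le m\le4n+O(1)$. So (10) holds unless $m-k>n/2$.

In that case, replace $(m,e)$ repeatedly by $(m+\gamma,e+\gamma(n-2))$, which leaves $N$ unchanged, and stop as soon as $m-k\le n/2$. By the estimate for $E$, the process stops within $O(\log n)$ steps, $k$ remains $O(n)$, and each step increases $k$ by $O(n/\log n)$. Thus $m-k\ge n/3$ when it stops, and (10) holds. □

### 6.2. Probability intervals and sections of the cube

**Corollary 1.** *For $n\ge2$, the numbers of extreme points of probability intervals $\{[l_i,u_i]:i=1,\dots,n\}$ with $0\le l_i<u_i\le1$ and $\sum_il_i<1<\sum_iu_i$ form exactly the set $V_n$.*

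*Proof.* The credal set of such an interval is affinely isomorphic to (1), with weights $u_i-l_i$ and threshold $1-\sum_il_i$. Conversely, a PMM is given by $l_i=0$ and $u_i=\min\{1,(1+\delta)P_0(\{x_i\})\}$. □

Thus the agreement of the two maxima noted in [6, Sec. 4.1] extends to all values.

Finally, let $S_n$ be the set of vertex numbers of the nonempty hyperplane sections of $[0,1]^n$. This is the *vertex slice sequence* of [3], and its maximum is $M_n$ [7].

**Corollary 2.** *Theorem 1 and Theorem 3(a) hold with $S_n$ in place of $V_n$. The number of integers in $[1,M_n]$ outside $S_n$ lies between $(\kappa/2-o(1))n^{3/2}$ and $(\kappa+o(1))n^{3/2}$.*

*Proof.* By Eq. (1), $V_n\subseteq S_n$. Given any section, we may reflect coordinates so that its normal vector is nonnegative. If an entry vanishes, the section is a prism and has an even number of vertices. Otherwise it is a single point or comes from a proper system. Hence $S_n$ and $V_n$ have the same odd elements greater than $1$. The result follows from Theorems 1 and 3 and the last assertion of Proposition 4. □

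## 7. Conclusions

The bound of [6] admits very little refinement in terms of $n$ alone. Among its exponentially many candidate values, only $(\kappa+o(1))n^{3/2}$ fail to occur for PMMs with strictly positive $P_0$. All but fewer than $n/4$ of them lie below $3\sqrt2\,n^{3/2}$. Events of probability exactly $1/(1+\delta)$ are essential for this: without them, admissible values are missing as far as order $n^2/\log n$.

Two points are left open. The first is the finite list of the sets $\mathcal E_m$ with $m<648$, which would make Theorem 2 explicit for the remaining bounded number of integers. The second is the exact constant for the number of gaps in Corollary 2, where prisms must also be counted.
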